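\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Discreteness of Energy Minimizers via Reproducing Kernels:\\ The $p$-Frame Energy and InfoNCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

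\begin{abstract}
Contrastive losses and frame energies both favor probability measures on the sphere whose independent samples are dissimilar.
The uniform measure is optimal when the similarity kernel is positive definite, but little is known about minimizers otherwise.
Bilyk, Glazyrin, Matzke, Park, and Vlasiuk conjectured that every minimizer of the $p$-frame energy on $\Sph$ has finite support unless $p$ is an even integer.
We prove this in every dimension for all irrational $p$, and more generally for all $p$ except the fractions with denominator less than $d$.
For this discrete set of exponents we prove a weaker statement: every minimizer is a limit of finitely supported minimizers.
We also settle whether InfoNCE with finitely many negative samples favors uniform features when positive pairs can be perfectly aligned.
It never does.
Every optimal feature distribution is supported on a null set, and with at most $76$ negative samples it is supported on a finite set, in every dimension and at every temperature.
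The proofs construct a reproducing kernel Hilbert space over the support of a minimizer and continue it along complex analytic sets.
\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder with values in a sphere by pulling together two views of the same datum and pushing apart independent data \citep{oord2018,chen2020}.
Once the views are aligned, the loss is an interaction energy of the feature distribution \citep{wang2020}.
\citet{waida2023} analyze such losses through a dot-product kernel $\psi(z^\top w)$.
They embed each cluster in a Reproducing Kernel Hilbert Space (RKHS) by its conditional mean, and read the cluster structure from the inner products of these means.
Their kernel is positive definite, a main example being $\psi(t)=t^2$.

If $t^2$ is replaced by $|t|^p$, the energy becomes the \textit{$p$-frame energy} of discrete geometry \citep{ehler2012}.
Its kernel is positive definite only when $p$ is an even integer.
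For other exponents, numerical minimizers concentrate on a few points.
This leads to the question of this paper:
\textit{When the kernel is not positive definite, must an optimal distribution collapse to finitely many clusters?}

The question contains two open problems.
The first is the conjecture of \citet{bilyk2021,bilyk2022} that, for $p>0$ not an even integer, every minimizer of the $p$-frame energy has finite support.
They prove that the support has empty interior, which still allows hypersurfaces and even sets of positive measure.
The second concerns the InfoNCE loss.
\citet{wang2020} show that it favors the uniform measure in the limit of infinitely many negative samples.
Whether this remains true for a given finite number of negative samples was left open.

\subsection{Contributions}

Like \citet{waida2023}, we work with dot-product kernels, but ours have no RKHS on the sphere.
Our results are as follows.
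\begin{enumerate}
\item We prove that a dot-product kernel with a suitable complex singularity is not positive definite on \emph{any} infinite subset of the sphere (Section~\ref{sec:rigid}).
For $|t|^p$, our condition on $p$ is necessary and sufficient.
\item We prove the $p$-frame conjecture on $\Sph$ whenever none of $p,2p,\dots,(d-1)p$ is an integer (Section~\ref{sec:frame}).
For every $p>0$, we prove that finitely supported minimizers exist and are dense among all minimizers.
We do not prove the full conjecture at the exceptional exponents, which include the odd integers.
\item We answer the InfoNCE question negatively for every finite number $M$ of negative samples, every temperature, and every dimension (Section~\ref{sec:nce}).
We obtain finite support for $M\le76$, and for the sigmoid loss with any weight on the negative pairs.
\end{enumerate}

\subsection{Related Work}

For $0<p<2$, minimizers of the $p$-frame energy are orthonormal bases up to signs \citep{ehler2012}.
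\citet{bilyk2022} identify minimizers for the dimensions and exponents associated with tight designs and the $600$-cell.
\citet{bilyk2021} prove the empty-interior theorem mentioned above.
They also prove it for real-analytic kernels that are not positive definite up to a constant, and obtain finite support for these kernels on the circle.
\citet{carrillo2017} prove discreteness in all dimensions for mildly repulsive potentials, which are flatter than quadratic at distance zero.
The $p$-frame and sigmoid kernels are exactly quadratic there, so that theorem does not apply.

Several works describe optimal contrastive representations by regular simplices, for finitely many latent classes \citep{awasthi2022} or for one small batch \citep{koromilas2024}.
In those settings the finiteness is built into the data.
Here the data form a continuum, and the loss creates the clusters.

Some of our tools have a long history.
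Positive definiteness on the support of a minimizer goes back to \citet{bjorck1956}; see also \citet{finster2013,bilyk2021}.
Analytic continuation of holomorphic maps into Hilbert space is the method of \citet{calabi1953}.
\citet{hulin1996} extends germs of K\"ahler--Einstein submanifolds and derives a rationality conclusion, which is similar in spirit to our argument.
Lemma~\ref{lem:liouville} is an elementary fact about local maximum sets in the sense of \citet{slodkowski1986}.

\section{Preliminaries}

\subsection{Problem Setup}

Throughout, $d\ge2$.
A positive pair $(x,x^+)$ consists of two conditionally independent augmentations of a raw datum $\overline{x}$.
Negative samples $x^-,x_1^-,x_2^-,\dots$ are copies of $x$, independent of each other and of $(x,x^+)$.
An encoder is any measurable map $f$ into $\Sph$, and $\mu_f$ denotes the law of $f(x)$.
The following assumption says that augmentations of distinct data do not overlap.
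It is used only to translate results about measures into results about encoders.

\begin{assumption}\label{as:data}
The raw datum $\overline{x}$ has an atomless law on a standard Borel space, and $\overline{x}=r(x)$ almost surely for some measurable map $r$.
\end{assumption}

On $\C^d$ we write $\ip{z}{w}=\sum_i z_i\overline{w_i}$ and $|z|^2=\ip{z}{z}$.
The complexified sphere is
\[
Q=\Big\{z\in\C^d:\sum_i z_i^2=1\Big\}.
\]
Note that $|z|\ge1$ on $Q$.

\subsection{Reproducing Kernels}

A Hermitian kernel $K$ is \emph{positive definite} on a set $\Y$ if $\sum_{i,j}\overline{c_i}c_jK(z_i,z_j)\ge0$ for all finite families $z_i\in\Y$ and $c_i\in\C$.
It is \emph{conditionally positive definite} if this holds whenever $\sum_ic_i=0$.
For real kernels it suffices to test real coefficients.

A positive definite kernel has an RKHS $\cH_{\Y}$ of functions on $\Y$, with feature map $h(w)=K(\cdot,w)$.
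We use two facts from \citet{aronszajn1950}.
If $\Y'\subset\Y$, then $\cH_{\Y'}$ consists exactly of the restrictions of the members of $\cH_{\Y}$.
If $K$ is bounded, every member of $\cH_\Y$ is a uniform limit of linear combinations of the functions $h(w)$.

\section{Contrastive Losses as Energies}\label{sec:loss}

Let $\psi:[-1,1]\to\R$ be continuous, and let $\lambda,\tau>0$, $b\in\R$, and $M\in\mathbb{N}$.
Write $s^+=f(x)^\top f(x^+)$, and define $s^-$ and $s_j^-$ in the same way from the negative samples.
We consider the kernel contrastive loss \citep{waida2023}, the sigmoid loss \citep{zhai2023} with a shared encoder, and InfoNCE:
\begin{align*}
L_{\mathrm{KCL}}(f)&=-\E\,\psi(s^+)+\lambda\,\E\,\psi(s^-),\\
L_{\mathrm{sig}}(f)&=\E\log\big(1+e^{(b-s^+)/\tau}\big)+\lambda\,\E\log\big(1+e^{(s^--b)/\tau}\big),\\
L_{\mathrm{NCE}}(f)&=\E\log\Big(1+\sum_{j=1}^Me^{(s_j^--s^+)/\tau}\Big).
\end{align*}
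For a Borel probability measure $\mu$ on $\Sph$ and independent $Y_0,Y_1,\ldots\sim\mu$, define
\[
I_\psi(\mu)=\E\,\psi(Y_0^\top Y_1),\qquad
J_M(\mu)=\E\log\Big(1+\sum_{j=1}^Me^{(Y_0^\top Y_j-1)/\tau}\Big).
\]
Both energies are weakly continuous, so they have minimizers.
The $p$-frame energy is $I_\psi$ with $\psi(t)=|t|^p$.

\begin{proposition}\label{prop:reduction}
Suppose that Assumption~\ref{as:data} holds.
If $\psi\le\psi(1)$ and $f$ minimizes $L_{\mathrm{KCL}}$, then $\mu_f$ minimizes $I_\psi$.
If $f$ minimizes $L_{\mathrm{sig}}$, then $\mu_f$ minimizes $I_\psi$ for $\psi(t)=\log(1+e^{(t-b)/\tau})$.
If $f$ minimizes $L_{\mathrm{NCE}}$, then $\mu_f$ minimizes $J_M$.
\end{proposition}

The proof is in Appendix~\ref{app:basic}.
From now on we work with the energies.

\section{A Formulation Based on Complex Singularities}\label{sec:form}

\subsection{Key Ingredient: An RKHS over the Support}

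For a positive definite kernel, the inner product of the mean embeddings of two clusters $\M_i$ and $\M_j$ is the conditional average of the kernel over $\M_i\times\M_j$ \citep[Lemma~2]{waida2023}.
These averages make sense for any kernel.
At a minimizer with nonnegative energy they still form a Gram matrix, since otherwise reweighting the clusters would lower the energy.
Shrinking the clusters gives the following known fact, which we prove in Appendix~\ref{app:basic}.

\begin{proposition}\label{prop:pd}
If $\mu$ minimizes $I_\psi$ and $I_\psi(\mu)\ge0$, then $\psi(z^\top w)$ is positive definite on $\supp\mu$.
\end{proposition}

\subsection{Formulation and Examples}

We now give a condition under which this RKHS can live only on a finite set.

\begin{assumption}\label{as:kernel}
On some interval $[1-\eta,1]$ with $0<\eta<1$, one of the following holds.
\begin{enumerate}
\item[\textbf{\textup{(A)}}] The derivative $\psi'$ agrees with a meromorphic function $\varphi$ on $\C$ that has at least one pole and has no pole in $[1,\infty)$.
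\item[\textbf{\textup{(B)}}] $\psi(t)=t^p$, where $p>0$ and $jp\notin\mathbb{Z}$ for $j=1,\dots,d-1$.
\end{enumerate}
\end{assumption}

\begin{example}\label{ex:sig}
The function $\psi(t)=\log(1+e^{(t-b)/\tau})$ satisfies \textbf{\textup{(A)}}.
The poles of its derivative are $b+(2n+1)\pi\tau i$ for $n\in\mathbb{Z}$.
\end{example}

\begin{example}\label{ex:sharp}
The positive definite kernels given by $e^t$ and $(2-t)^{-1}$ show that both requirements on the poles in \textbf{\textup{(A)}} are needed.
For \textbf{\textup{(B)}}, suppose that $jp\in\mathbb{Z}$ for some $1\le j\le d-1$.
The unit vectors $z(\theta)=(\cos\theta,\sin\theta)^{\otimes j}$, $|\theta|<\pi/4$, span a space of dimension $j+1\le d$.
On this arc, the kernel $|z(\theta)^\top z(\theta')|^p=\cos^{jp}(\theta-\theta')$ is positive definite.
\end{example}

\section{Theoretical Results}

\subsection{Positive Definiteness Forces Finiteness}\label{sec:rigid}

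\begin{theorem}\label{thm:rigid}
Suppose that Assumption~\ref{as:kernel} holds.
Then every subset of $\Sph$ on which $\psi(z^\top w)$ is positive definite is finite.
\end{theorem}

The proof is in Appendix~\ref{app:rigid}, and runs as follows.
Positive definiteness spreads from an infinite set to a complex curve in $Q$.
The diagonal value $\psi(|z|^2)$ is never singular on $Q$, so the curve can be continued indefinitely.
The functions in the RKHS are carried along with it.
They include $z\mapsto\psi(\ip{z}{w})$ for $w$ on the initial curve, so $\ip{z}{w}$ must avoid a singular point of $\psi$.
This gives a nonzero holomorphic function that decays at infinity along the continued curve, which the maximum principle forbids.

Adding a constant to $\psi$ changes neither \textbf{(A)} nor the minimizers.
Hence Propositions~\ref{prop:reduction} and~\ref{prop:pd} and Example~\ref{ex:sig} give the following.

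\begin{corollary}\label{cor:finite}
If $\psi$ satisfies \textbf{\textup{(A)}}, every minimizer of $I_\psi$ has finite support.
In particular, under Assumption~\ref{as:data}, $\mu_f$ has finite support for every minimizer $f$ of the sigmoid loss, for all $\lambda$, $\tau$, $b$, and $d$.
\end{corollary}

\subsubsection{Comparison to Related Work}
Sharpening a theorem of \citet{fitzgerald1977}, \citet{jain2017} shows that for distinct $s_1,\dots,s_n>0$ and $p>0$, the matrix $((1+s_is_j)^p)$ is positive semidefinite exactly when $p$ is an integer or $p\ge n-2$.
This gives case \textbf{(B)} for points on a great circle.
An open set contains an arc of a great circle, whereas an infinite set need not have three points on one.
Theorem~\ref{thm:rigid} treats arbitrary configurations, and by Example~\ref{ex:sharp} its set of exponents is exact.

\subsection{Discreteness for the $p$-Frame Energy}\label{sec:frame}

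\begin{theorem}\label{thm:frame}
Let $p>0$, and let $\mu$ minimize $\iint|z^\top w|^p\,d\mu(z)d\mu(w)$ over the Borel probability measures on $\Sph$.
\begin{enumerate}
\item[\textup{(i)}] If $jp\notin\mathbb{Z}$ for $j=1,\dots,d-1$, then $\mu$ has finite support.
In particular, this holds for every irrational $p$ in every dimension.
\item[\textup{(ii)}] For every $p$, the measure $\mu$ is a weak limit of finitely supported minimizers.
In particular, a finitely supported minimizer always exists.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:frame}.
In a fixed dimension, part (i) omits only finitely many exponents from each bounded interval.
For part (ii), we show that the RKHS over the support is finite-dimensional when $p$ is rational.
Each cluster can then be replaced by finitely many points with the same mean embedding.

\begin{remark}
The proof of Proposition~\ref{prop:pd} also applies when the measures are restricted to a compact subset of the sphere.
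For unit vectors in $\C^d$ we have $|\ip{z}{w}|^p=(\operatorname{tr}(zz^*ww^*))^{p/2}$, and $zz^*$ lies on the unit sphere of the real space of Hermitian matrices.
Thus, for irrational $p$, every minimizer of the complex $p$-frame energy is supported on finitely many complex lines.
\end{remark}

\subsubsection{Comparison to Related Work}
To our knowledge, the strongest earlier result for general $d$ and $p$ is that the support has empty interior \citep{bilyk2021}.
Finite support was known when the minimizers could be identified explicitly \citep{ehler2012,bilyk2022}.
\citet{bilyk2021} also use an extreme-point argument to produce a discrete minimizer when $\psi$ has finitely many positive Gegenbauer coefficients.
That hypothesis fails for $|t|^p$ unless $p$ is even.
Part (ii) applies a similar argument over the support instead of the whole sphere.

\subsection{InfoNCE with Finitely Many Negative Samples}\label{sec:nce}

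For $M\ge2$, the functional $J_M$ is not a pair energy.
Its second variation, however, is the energy of a kernel that depends on $\mu$, and our method applies to that kernel.

\begin{theorem}\label{thm:nce}
Let $M\ge1$ and $\tau>0$, and let $\mu$ minimize $J_M$.
\begin{enumerate}
\item[\textup{(i)}] The support of $\mu$ lies in the zero set of a nonzero real-analytic function on $\Sph$.
In particular, it has surface measure zero, and $\mu$ is not uniform.
\item[\textup{(ii)}] The support of $\mu$ is finite if $d=2$, or if $M-1\le\max\{75,\,e^{3\pi^2\tau/8}\}$.
\end{enumerate}
Under Assumption~\ref{as:data}, these conclusions hold for $\mu_f$ whenever $f$ minimizes $L_{\mathrm{NCE}}$.
\end{theorem}

The proof is in Appendix~\ref{app:nce}.

\subsubsection{Comparison to Related Work}
Theorem~\ref{thm:nce} is compatible with the asymptotic theorem of \citet{wang2020}, since singular measures can converge weakly to the uniform one.
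It is not compatible with the optimality of uniform features at $M=1$, which is asserted in the supplement to the conference version of that paper.
It also separates InfoNCE from the positive definite kernel losses, for which aligned and uniform encoders are optimal at every batch size \citep{koromilas2024}.
Some condition such as Assumption~\ref{as:data} is needed for the statement about encoders: with suitably overlapping augmentations, uniform features can be optimal \citep{zimmermann2021}.

\section{Conclusion and Discussion}

An energy minimizer carries an RKHS over its support, and a complex singularity of the kernel can force that support to be finite.
This proves the $p$-frame conjecture outside a discrete set of exponents in each dimension.
It also shows that, for non-overlapping augmentations, uniformity is only an asymptotic property of InfoNCE.

Three limitations remain.
At the exceptional exponents we do not exclude additional minimizers with infinite support, and Example~\ref{ex:sharp} shows that positive definiteness on the support cannot exclude them by itself.
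For InfoNCE outside the range of Theorem~\ref{thm:nce}(ii), we prove that the support is a null set but not that it is finite.
Finally, Theorem~\ref{thm:rigid} gives no bound on the number of clusters.

\appendix

\section{Proofs in Sections~\ref{sec:loss} and~\ref{sec:form}}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Replacing $s^+$ by $1$ does not increase any of the three losses.
After this replacement, each loss is a constant plus a positive multiple of the stated energy of $\mu_f$.
Conversely, the law of $\overline{x}$ is atomless, so any probability measure $\mu$ on $\Sph$ is the law of $T(\overline{x})$ for some measurable $T$.
The encoder $f=T\circ r$ has $\mu_f=\mu$ and $s^+=1$ almost surely.
Thus the lower bound is attained for every $\mu$, and the claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pd}]
Extend $I_\psi$ to a quadratic form on signed measures.
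Let $\nu$ have bounded density with respect to $\mu$ and total mass $c$, and put $\nu_0=\nu-c\mu$.
For small $\varepsilon$ of either sign, $\mu+\varepsilon\nu_0$ is a probability measure.
Minimality gives $\iint\psi(z^\top w)\,d\mu(z)d\nu_0(w)=0$ and $I_\psi(\nu_0)\ge0$.
Hence $I_\psi(\nu)=I_\psi(\nu_0)+c^2I_\psi(\mu)\ge0$.

Given $z_1,\dots,z_n\in\supp\mu$ and real $c_1,\dots,c_n$, let $\M_i$ be the cap of radius $\delta$ about $z_i$, and take
\begin{equation}\label{eq:caps}
\nu=\sum_ic_i\,\mu(\cdot\,|\,\M_i).
\end{equation}
As $\delta\to0$, continuity gives $I_\psi(\nu)\to\sum_{i,j}c_ic_j\psi(z_i^\top z_j)$.
\end{proof}

\section{Proofs in Section~\ref{sec:rigid}}\label{app:rigid}

\subsection{Useful Lemmas for the Proof of Theorem~\ref{thm:rigid}}

Analytic subsets of an open set $U\subset\C^d$ are understood to be closed in $U$.
We use the following standard facts \citep[Chapter~1]{chirka1989}.
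\begin{enumerate}
\item[(F1)] The common zero set of any family of holomorphic functions on $U$ is analytic.
\item[(F2)] An analytic set is the locally finite union of its irreducible components, and each non-isolated point lies on a component of positive dimension.
An irreducible analytic set $C$ has pure dimension.
Its regular points form a connected complex submanifold $C_{\mathrm{reg}}$ that is dense in $C$, and its singular set has smaller dimension.
\item[(F3)] Intersecting with the zero set of a holomorphic function that vanishes at $z$ lowers the dimension at $z$ by at most one.
\item[(F4)] If $G$ is holomorphic near an irreducible analytic set $C$ and $|G|$ has a local maximum on $C$, then $G$ is constant on $C$.
A compact analytic subset of $U$ is finite.
\end{enumerate}

Let $U$ be bounded and open, and let $A^2(U)$ be the Bergman space of square-integrable holomorphic functions on $U$.
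The \emph{hull} of $\Y\subset U$ in $U$ is the common zero set of all $F\in A^2(U)$ that vanish on $\Y$.
It is analytic by (F1).
Every polynomial that vanishes on $\Y$ also vanishes on the hull.

\begin{lemma}\label{lem:hull}
Let $K$ be a bounded continuous Hermitian kernel on $U\times U$ that is holomorphic in its first variable.
If $K$ is positive definite on $\Y\subset U$, then it is positive definite on the hull of $\Y$.
The same holds for conditional positive definiteness.
\end{lemma}

\begin{proof}
Let $e_z\in A^2(U)$ represent evaluation at $z$, and let $\mathcal{N}$ be the closed span of $\{e_y:y\in\Y\}$.
The functions that vanish on $\Y$ form $\mathcal{N}^\perp$.
Hence $z$ belongs to the hull exactly when $e_z\in\mathcal{N}$.
Consider the bounded Hermitian form
\[
\mathfrak{b}(F,G)=\int_U\int_U K(z,w)F(w)\overline{G(z)}\,dz\,dw
\]
on $A^2(U)$, where the integrals are with respect to Lebesgue measure.
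Applying the reproducing property twice gives $\mathfrak{b}(e_w,e_z)=K(z,w)$.
If $K$ is positive definite on $\Y$, then $\mathfrak{b}$ is nonnegative on the span of the $e_y$, and therefore on $\mathcal{N}$.
This proves the first claim.

For the second, $\sum_ic_i=0$ means that $\sum_ic_ie_{z_i}$ is orthogonal to the constant function $1$.
The combinations of the $e_y$ with this property are dense in $\mathcal{N}\cap1^\perp$, since any approximating sequence can be corrected by vanishing multiples of one fixed $e_y$.
Thus $\mathfrak{b}$ is nonnegative on $\mathcal{N}\cap1^\perp$.
\end{proof}

\begin{lemma}\label{lem:liouville}
Let $Z$ be the closure of a set $Z_0\subset\C^d$.
Suppose that every point of $Z$ is the center of an open ball $B$ with the following property: each $z\in Z_0\cap B$ lies on an irreducible analytic subset $C$ of $B$ with $\dim C\ge1$ and $C\subset Z$.
If $g$ is holomorphic near $Z$ and $|g(z)|=O((1+|z|)^{-2})$ on $Z$, then $g=0$ on $Z$.
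\end{lemma}

\begin{proof}
Otherwise $|g(z)|^2(1+|z|^2)$ attains a positive maximum on $Z$ at some $z_*$.
Put $G(z)=g(z)(1+\ip{z}{z_*})$.
For $z\ne z_*$, the Cauchy--Schwarz inequality gives
\[
|1+\ip{z}{z_*}|^2<(1+|z|^2)(1+|z_*|^2).
\]
Hence $|G(z)|<|G(z_*)|$ on $Z\setminus\{z_*\}$.

Let $B$ be the ball given at $z_*$, and let $B'$ be a smaller concentric open ball.
Let $m$ be the maximum of $|G|$ on $Z\cap\partial B'$, with $m=0$ if this set is empty.
Then $m<|G(z_*)|$.
Choose $z\in Z_0\cap B'$ with $|G(z)|>m$, and let $C$ be the analytic set given for $z$.
The maximum of $|G|$ on the compact set $C\cap\overline{B'}$ is attained inside $B'$.
By (F4), $G$ is constant on $C$, with modulus greater than $m$.
So $C$ misses $\partial B'$, and $C\cap B'$ is a compact analytic set of positive dimension.
This contradicts (F4).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

\begin{proof}
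In case \textbf{(A)}, write $\varphi=P/R$ with entire functions $P$ and $R$ that have no common zero, and let $\zeta$ be a zero of $R$.
In case \textbf{(B)}, let $\zeta=0$.
In both cases $\zeta\notin[1,\infty)$.

Choose $0<\eta'\le\eta$ and a positive continuous function $\epsilon$ so that
\[
\Omega=\{t\in\C:\re t>1-\eta',\ |\im t|<\epsilon(\re t)\}
\]
contains no pole of $\varphi$ in case \textbf{(A)}.
This domain is simply connected, contains $[1,\infty)$, and omits $0$.
So $\psi$ extends from $(1-\eta',1]$ to a holomorphic function on $\Omega$, with $\psi(\overline t)=\overline{\psi(t)}$.
Put $K(z,w)=\psi(\ip{z}{w})$.

Call an open ball $B\subset\C^d$ \emph{admissible} if $\ip{z}{w}\in\Omega$ for all $z,w\in\overline B$.
Lemma~\ref{lem:hull} applies to $K$ on any such ball.
Since $|z|^2\ge1$ on $Q$, every point of $Q$ is the center of an admissible ball.
Call a subset of $Q$ \emph{positive} if it lies in an admissible ball and $K$ is positive definite on it.

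Suppose that the theorem fails.
Restricting to a neighborhood of an accumulation point gives an infinite positive set.

\medskip\noindent\textit{Step 1: Reduction to curves.}
Let $\cA\subset\C^d$ be a complex affine subspace of least dimension that contains an infinite positive set.
By minimality,
\begin{equation}\label{eq:min}
\text{a nonzero affine function on $\cA$ has finitely many zeros on each positive subset of $\cA$.}
\end{equation}
Let $\Y\subset\cA$ be positive, and let $V$ be its hull in an admissible ball that contains $\Y$.
Then $V\subset Q\cap\cA$, and $V$ is positive by Lemma~\ref{lem:hull}.
Moreover $\dim V\le1$.
Indeed, if $V$ had dimension at least two at some point, a hyperplane of $\cA$ through that point would meet $V$ in an infinite set by (F3), contrary to \eqref{eq:min}.

A \emph{positive curve} is a connected one-dimensional complex submanifold of $\C^d$, not necessarily closed, that is a positive subset of $\cA$.
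One exists.
To see this, take an infinite positive subset of $\cA$ and intersect it with an admissible ball centered at one of its accumulation points.
The hull of the intersection has a non-isolated point, and so it has a component of dimension one.
The regular part of that component is a positive curve.

Fix a positive curve $\Gamma_0$.
For $w\in\Gamma_0$, write $\ell_w(z)=\ip{z}{w}$.

\medskip\noindent\textit{Step 2: Continuation of the RKHS.}
On a positive curve $\Gamma$, every member of $\cH_\Gamma$ is holomorphic, being a uniform limit of holomorphic functions.
Call $\Gamma$ \emph{linked} if for every $w\in\Gamma_0$ there is $F\in\cH_\Gamma$ that satisfies, on $\Gamma$,
\begin{equation}\label{eq:ode}
\begin{cases}
R(\ell_w)\,dF=P(\ell_w)\,d\ell_w&\text{in case \textbf{(A)}},\\
\ell_w\,dF=pF\,d\ell_w\ \text{ and }\ F\not\equiv0&\text{in case \textbf{(B)}}.
\end{cases}
\end{equation}
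The curve $\Gamma_0$ is linked, by the choice $F=K(\cdot,w)=\psi\circ\ell_w$.
Let $Z_0$ be the union of all linked curves, and let $Z\subset Q\cap\cA$ be its closure.
We check the hypothesis of Lemma~\ref{lem:liouville} for an arbitrary admissible ball $B$.

Let $\Gamma$ be linked and $z\in\Gamma\cap B$.
Let $\Gamma'$ be the connected component of $\Gamma\cap B$ that contains $z$, and let $V$ be its hull in $B$.
By (F2), some irreducible component $C$ of $V$ contains a sequence of distinct points of $\Gamma'$ converging to $z$.
The identity theorem gives $\Gamma'\subset C$, and Step~1 gives $\dim C=1$.
Thus $C_{\mathrm{reg}}$ is a positive curve, and $\Gamma'\cap C_{\mathrm{reg}}$ is nonempty and open in both $\Gamma$ and $C_{\mathrm{reg}}$.

Let $F\in\cH_\Gamma$ satisfy \eqref{eq:ode}.
Its restriction to $\Gamma'$ belongs to $\cH_{\Gamma'}$, and so it extends to some $\widetilde F\in\cH_C$.
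The function $\widetilde F$ satisfies \eqref{eq:ode} on a nonempty open subset of the connected curve $C_{\mathrm{reg}}$, and hence on all of it.
Since $w$ was arbitrary, $C_{\mathrm{reg}}$ is linked.
It is dense in $C$, so $z\in C\subset Z$, as required.

\medskip\noindent\textit{Step 3: Linked curves avoid the singularity.}
We claim that
\begin{equation}\label{eq:avoid}
\ip{z}{w}\ne\zeta\qquad\text{for all }z\in Z_0\text{ and }w\in\Gamma_0.
\end{equation}
Suppose that $\ell_w(z_0)=\zeta$ at a point $z_0$ of a linked curve $\Gamma$.
The affine function $\ell_w-\zeta$ takes the value $|w|^2-\zeta\ne0$ at $w\in\cA$.
By \eqref{eq:min}, it vanishes along $\Gamma$ at $z_0$ to some finite order $j\ge1$.

In case \textbf{(A)}, the left side of \eqref{eq:ode} vanishes at $z_0$ to order at least $j$.
The right side vanishes to order exactly $j-1$, because $P(\zeta)\ne0$.
This is a contradiction.

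In case \textbf{(B)}, taking residues in $dF/F=p\,d\ell_w/\ell_w$ gives $jp\in\mathbb{Z}$, and so $j\ge d$.
The same argument shows that every zero on $\Gamma$ of every $\ell_{w'}$, $w'\in\Gamma_0$, has order at least $d$.

Parametrize $\Gamma$ near $z_0$ by $\gamma(s)$, with $\gamma(0)=z_0$.
The coordinates of $\gamma$ span a space of holomorphic functions of dimension at most $d$.
The Wronskian of a basis is not identically zero, so it has no zero in some punctured disc $0<|s|<\delta$.
There, no nonzero member of the space has a zero of order $d$ or more.

Now take distinct points $w_n\in\Gamma_0$ with $w_n\to w$.
The linear function $\ip{\cdot}{z_0}$ is nonzero at $z_0\in\cA$, so \eqref{eq:min} gives $\ell_{w_n}(z_0)\ne0$ for large $n$.
By Hurwitz's theorem, $\ell_{w_n}\circ\gamma$ then has a zero in the punctured disc for large $n$.
This zero has order at least $d$, a contradiction.
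This proves \eqref{eq:avoid}.

\medskip\noindent\textit{Step 4: A decaying holomorphic function.}
Give the finite-dimensional space of affine functions on $\cA$ the norm
\[
\|u\|=\sup_{w\in\cA}\frac{|u(w)|}{1+|w|}.
\]
By \eqref{eq:min}, no function of norm one vanishes identically on $\Gamma_0$.
Hurwitz's theorem therefore shows that the functions of norm one without zeros on $\Gamma_0$ form a compact set.
Fix $w_0\in\Gamma_0$.
By compactness, there is $c_1>0$ such that $|u(w_0)|\ge c_1\|u\|$ for every affine $u$ without zeros on $\Gamma_0$.

For $z\in Z_0$, \eqref{eq:avoid} lets us apply this to $u(w)=\ip{w}{z}-\overline\zeta$.
Bounding $\|u\|$ from below at $w=z$ gives
\[
|\ip{z}{w_0}-\zeta|\ \ge\ c_1\frac{\big||z|^2-\zeta\big|}{1+|z|}\ \ge\ c_2(1+|z|),
\]
where $c_2>0$ is independent of $z$ because $|z|\ge1$ and $\zeta\notin[1,\infty)$.
By continuity the bound holds on $Z$.
Thus $g(z)=(\ip{z}{w_0}-\zeta)^{-2}$ is holomorphic near $Z$, is $O((1+|z|)^{-2})$ on $Z$, and has no zeros.
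Since $Z\supset\Gamma_0$ is nonempty, this contradicts Lemma~\ref{lem:liouville}.
\end{proof}

\section{Proof in Section~\ref{sec:frame}}\label{app:frame}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Let $\Sigma=\supp\mu$.
By Proposition~\ref{prop:pd}, the kernel $|z^\top w|^p$ is positive definite on $\Sigma$.
Theorem~\ref{thm:rigid} gives (i), and hence also (ii) for irrational $p$.

Let $p$ be rational, and choose positive integers $m$ and $a$ with $mp=2a$.
Let $h$ be the feature map of the real RKHS over $\Sigma$, which is continuous.
If $h(z_1),\dots,h(z_n)$ are linearly independent, their Gram matrix is strictly positive definite.
By the Schur product theorem, so is its $m$th entrywise power $((z_i^\top z_j)^{2a})_{i,j}$.
The latter is the Gram matrix of the symmetric tensors $z_i^{\otimes2a}$, so $n\le\binom{d+2a-1}{d-1}$.
Hence the RKHS is finite-dimensional.

Partition $\Sigma$ into finitely many Borel sets $\M_i$ of diameter at most $\delta$, and discard those of measure zero.
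The mean embedding $m_i=\int h\,d\mu(\cdot\,|\,\M_i)$ lies in the convex hull of the compact set $h(\overline{\M_i})$.
By Carath\'eodory's theorem, $m_i=\int h\,d\nu_i$ for a finitely supported probability measure $\nu_i$ on $\overline{\M_i}$.
Put $\mu_\delta=\sum_i\mu(\M_i)\nu_i$.
Both $\mu$ and $\mu_\delta$ have energy $\|\sum_i\mu(\M_i)m_i\|^2$, so $\mu_\delta$ is a minimizer.
No mass has moved farther than $\delta$, so $\mu_\delta\to\mu$ weakly as $\delta\to0$.
\end{proof}

\section{Proofs in Section~\ref{sec:nce}}\label{app:nce}

Let $\mu$ minimize $J_M$.
Write $\Sigma=\supp\mu$, $\kappa=1/\tau$, and $k(z,w)=e^{\kappa(\ip{z}{w}-1)}$ for $z,w\in\C^d$.

\subsection{The Kernel of the Second Variation}

With the principal logarithm, and for $N\ge1$, define
\begin{align*}
A(z,w)&=\E\log\Big(1+k(z,w)+\sum_{j=1}^{M-1}k(z,Y_j)\Big),\qquad W(z,w)=A(z,w)+\overline{A(w,z)},\\
D_N(z,w)&=\int_1^N\!\!\int \exp\Big(-s\big(M+k(z,y)+\overline{k(w,y)}\big)\Big)\,d\mu(y)\,\frac{ds}{s}.
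\end{align*}
In this appendix, a bounded open set $U\subset\C^d$ is \emph{admissible} if the argument of the logarithm has real part at least $1/2$ for all $z,w\in U$ and all $Y_j\in\Sph$.
Lemma~\ref{lem:hull} applies to $W$ and $W-D_N$ on such a set.

\begin{lemma}\label{lem:second}
The kernel $W$ is conditionally positive definite on $\Sigma$.
If $M\ge2$, so is $W-D_N$ for every $N\ge1$.
\end{lemma}

\begin{proof}
Let $\nu$ be a signed measure with total mass zero and bounded density with respect to $\mu$.
The polynomial $\varepsilon\mapsto J_M(\mu+\varepsilon\nu)$ has a local minimum at $0$.
Its quadratic coefficient is obtained by integrating two of the $M+1$ variables against $\nu$.
Hence
\begin{equation}\label{eq:second}
\frac M2\iint W\,d\nu\,d\nu+\binom M2\iint D\,d\nu\,d\nu\ \ge\ 0.
\end{equation}
The second term is absent for $M=1$.
For $M\ge2$, it involves
\[
D(z,w)=\E\log\big(T+k(z,Y_0)+k(w,Y_0)\big),\qquad T=1+\sum_{j=1}^{M-2}k(Y_0,Y_j)\in[1,M].
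\]
The formula $\log c=\int_0^\infty(e^{-s}-e^{-sc})\,ds/s$ and the vanishing mass of $\nu$ give
\[
-\iint D\,d\nu\,d\nu=\E\int_0^\infty e^{-sT}\Big(\int e^{-sk(z,Y_0)}d\nu(z)\Big)^2\frac{ds}{s}\ \ge\ \iint D_N\,d\nu\,d\nu\ \ge\ 0.
\]
By \eqref{eq:second}, $\iint W\,d\nu\,d\nu$ is therefore nonnegative for all $M$, and is at least $\iint D_N\,d\nu\,d\nu$ for $M\ge2$.
Take $\nu$ as in \eqref{eq:caps} with $\sum_ic_i=0$, and let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nce}(i)}

\begin{proof}
A sufficiently thin neighborhood $U$ of $\Sph$ in $\C^d$ is admissible, since $\re k>0$ on $U\times U$.
If the hull of $\Sigma$ in $U$ omits a point of $\Sph$, then some $F\in A^2(U)$ vanishes on $\Sigma$ but not on all of $\Sph$.
In that case $|F|^2$ is the required real-analytic function.

Suppose instead that the hull contains $\Sph$.
By Lemmas~\ref{lem:hull} and~\ref{lem:second}, $W$ is conditionally positive definite on $\Sph$.
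Restrict $W$ to a great circle $z(\theta)$, and average over the rotations of that circle.
The result is the conditionally positive definite kernel $2\psi_1(\cos(\theta-\theta'))$, where
\[
\psi_1(t)=\E\log\big(T_1+e^{\kappa(t-1)}\big),\qquad T_1=1+\sum_{j=1}^{M-1}k(z(\alpha),Y_j)\in[1,M],
\]
and $\alpha$ is an independent uniform angle.
So the Fourier coefficients $a_n$ of $\psi_1(\cos\theta)$ are nonnegative for $n\ge1$.

The function $\psi_1$ is holomorphic in the strip $|\im t|<\pi/(2\kappa)$.
Hence $S(\xi)=\sum_{n\ge1}a_n\xi^n$ has radius of convergence greater than one, and
\[
S(\xi)=\psi_1\big((\xi+\xi^{-1})/2\big)-a_0-S(\xi^{-1})
\]
near the unit circle.
The right side is analytic along $[1,\infty)$.
By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence $\rho$ is singular at $\rho$.
Thus $S$ is entire, and the identity holds for all real $\xi\ge1$.

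Since $\psi_1(t)=O(t)$ as $t\to+\infty$, we get $S(\xi)=O(\xi)$ on the positive axis.
This forces $a_n=0$ for $n\ge2$, so $\psi_1$ is affine on $[-1,1]$.
But $\psi_1$ is strictly convex, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nce}(ii)}

\begin{proof}
For $d=2$, the claim follows from (i), since a nonzero real-analytic function on the circle has finitely many zeros.
For $M=1$, it follows from Corollary~\ref{cor:finite} and Example~\ref{ex:sig} with $b=1$.
So let $1\le M-1\le\max\{75,e^{3\pi^2\tau/8}\}$, and suppose that $\Sigma$ is infinite.

\medskip\noindent\textit{Step 1: Every point of $Q$ is the center of an admissible ball.}
By continuity and the compactness of $\Sph$, it suffices to prove that
\begin{equation}\label{eq:diag}
-\re k(z,y)\le\frac{k(z,z)}{M-1}\qquad\text{for all }z\in Q\text{ and }y\in\Sph.
\end{equation}
This is clear for real $z$, so let $\beta=|\im z|>0$.
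On $Q$ we have $\re z\perp\im z$ and $|\re z|^2=1+\beta^2$, and hence $k(z,z)=e^{2\kappa\beta^2}$.
Put $u=|y^\top\im z|/\beta\in[0,1]$ and $\theta=\kappa\beta u$.
Then
\[
y^\top\re z\le\sqrt{(1+\beta^2)(1-u^2)}\le1+\frac{\beta^2-u^2}2.
\]
We may assume that $\cos\theta<0$, since otherwise the left side of \eqref{eq:diag} is nonpositive.
It follows that
\[
\frac{-\re k(z,y)}{k(z,z)}\le(-\cos\theta)\,e^{-\kappa(3\beta^2+u^2)/2}\le(-\cos\theta)\,e^{-\sqrt3\,\theta}\le\tfrac12e^{-2\pi/\sqrt3}<\frac1{75},
\]
where the maximum over $\theta\ge0$ is attained at $2\pi/3$.
Also, $\theta>\pi/2$ gives $\beta>\pi/(2\kappa)$, so the same ratio is at most $e^{-3\kappa\beta^2/2}\le e^{-3\pi^2\tau/8}$.
This proves \eqref{eq:diag}.

\medskip\noindent\textit{Step 2: Continuation.}
Let $\mathcal{L}$ be the complex linear span of $\Sigma$, and define the closed set
\[
\mathcal{G}=\{z\in Q\cap\mathcal{L}:\re k(z,y)\ge-M/2\text{ for all }y\in\Sigma\}\supset\Sigma.
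\]
Call $\Y\subset\mathcal{G}$ \emph{good} if it lies in an admissible ball and every $W-D_N$ is conditionally positive definite on it.
Let $Z_0$ be the set of accumulation points of good sets, and let $Z\subset\mathcal{G}$ be its closure.
By Lemma~\ref{lem:second}, $Z_0$ contains every accumulation point of $\Sigma$, so it is nonempty.

Let $z$ be an accumulation point of a good set $\Y$, and let $B$ be any admissible ball containing $z$.
By (F2), $z$ lies on an irreducible component $C$, of positive dimension, of the hull of $\Y\cap B$ in $B$.
We have $C\subset Q\cap\mathcal{L}$.
By Lemma~\ref{lem:hull}, every $W-D_N$ is conditionally positive definite on $C$.

Take $z_1\in C$.
Testing with the coefficients $1$ and $-1$ at $z_1$ and $z$, and letting $N\to\infty$, gives
\[
\int\!\!\int_1^\infty\Big|e^{-s(M/2+k(z_1,y))}-e^{-s(M/2+k(z,y))}\Big|^2\,\frac{ds}s\,d\mu(y)<\infty.
\]
The second exponential has modulus at most one, because $z\in\mathcal{G}$.
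If $z_1\notin\mathcal{G}$, the first grows exponentially in $s$ for all $y$ in a nonempty relatively open subset of $\Sigma$.
That subset has positive $\mu$-measure, so the integral would diverge.
Hence $C\subset\mathcal{G}$, and $C$ is good.
It has no isolated points, so $C\subset Z_0$.
Thus the hypothesis of Lemma~\ref{lem:liouville} holds.

\medskip\noindent\textit{Step 3: A decaying holomorphic function.}
Choose a basis $y_1,\dots,y_n\in\Sigma$ of $\mathcal{L}$, and put
\[
g(z)=\prod_{i=1}^n\frac{k(z,y_i)}{(k(z,y_i)+M)^2}.
\]
If $\re\xi\ge-M/2$, then $|\xi+M|\ge\max\{|\xi|,1\}$, and so $|\xi|/|\xi+M|^2\le\min\{|\xi|,|\xi|^{-1}\}$.
Therefore $g$ is holomorphic and nonvanishing near $\mathcal{G}$, and
\[
|g(z)|\le\exp\Big(-\kappa\sum_{i=1}^n\big|y_i^\top\re z-1\big|\Big)\qquad\text{for }z\in\mathcal{G}.
\]
On $\mathcal{G}$, the vector $\re z$ lies in the real span of the $y_i$, and $|z|^2=2|\re z|^2-1$.
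So $g$ decays exponentially in $|z|$ on the nonempty set $Z$.
This contradicts Lemma~\ref{lem:liouville}.
\end{proof}

\end{document}
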